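# How Much Curvature Can a Representation Have? The Invariance–Curvature Frontier in Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) asks a model trained on a few source domains to perform well on unseen ones. Wang et al. (2026) bound its error with a confidence term that decreases in two properties of the representation: a Ricci curvature bound $K$ and an invariance $\mathrm{Inv}=(C-1)^{-1/2}$. Their analysis leaves open which pairs $(C,K)$ a task admits. We answer this question for encoders that preserve the risks of the task. For every task, the supremum of $\mathrm{Inv}\cdot\sqrt K$ is exactly the reciprocal of the $\gamma_2$ norm of its centered risk matrix. For $k$ hypotheses, the best curvature that Riemannian representations can guarantee is, up to universal constants,
$$\frac{\min\{\ln C,\sqrt k\}}{k}.$$
Giving up invariance therefore buys curvature only until $K\asymp k^{-1/2}$. For binary losses of dual VC dimension $v\le\sqrt k$, the sharp ceiling is $1/v$. On some tasks, the confidence term is of order at least $\sqrt{k/m}$ for every such encoder, although the domain-level gap with $m$ source domains is $O(\sqrt{\ln k/m})$.

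## 1 Introduction

In domain generalization, the training data come from $m$ distributions and the model is tested on new ones. Theory is expected to say how large $m$ must be, and which representations reduce it.

Classical learning theory offers a useful comparison. A margin bound improves as the margin grows, but some simple concept classes have no embedding with a large margin (Ben-David et al., 2002). To judge a geometric bound, one must know which geometries a task allows.

Wang, Bai, Yang and Xu (2026) give a geometric bound for DG. They assume that the pooled distribution on the representation space satisfies $\mathrm{CD}(K,\infty)$ and that each target domain has $\chi^2$-divergence at most $C-1$ from it. Their domain-level confidence term scales as $\sqrt{(C-1)/(Km)}$, and they conclude that more curved representations are preferable. Their experiments also suggest a cost, since small latent spheres underfit, but their theory does not quantify it.

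We fix the task and optimize over all encoders and latent spaces, in all dimensions. Two obstructions appear. The first is informational: an invariant representation carries little information about the domain. The second is geometric and survives when invariance is abandoned. Positive curvature forces small sets to expand, while the decoding regions of a good code cannot overlap much. A matching construction shows that these two obstructions determine the worst case.

Our contributions are as follows:

- We compute, for each task, the exact optimum of the confidence term over all representations.
- We construct, for every task with $k$ hypotheses and every $C>1$, a representation with $K\gtrsim\min\{\ln C,\sqrt k\}/k$. Classes of small dual VC dimension admit more curvature.
- We prove matching impossibility results, which hold even if risks are preserved only approximately and on average.

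## 2 Preliminaries

This section fixes notation and recalls the bound under study. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $Pw=\int w\,dP$, and $|\cdot|$ is the Euclidean norm.

### 2.1 Basic Notations and Definitions

A *task* consists of:

- an input space $\mathbb X$ and a meta-distribution $\mathcal P$ over distributions $P$ on $\mathbb X$;
- a family $\mathbb T$ of target domains with $\mathcal P(\mathbb T)>0$;
- hypotheses $h_1,\dots,h_k$ with losses $a_j(x)=\ell(h_j(x),f(x))\in[0,1]$, where $f$ is the common labeling function.

The pooled distribution is $\mu=E_{P\sim\mathcal P}P$. The centered risk vector of a domain is $r(P)=Pa-\mu a\in\mathbb R^k$. Source domains $P_1,\dots,P_m$ are drawn independently from $\mathcal P(\cdot\mid\mathbb T)$, and the domain-level gap is
$$F=\max_j\Big(E[Pa_j\mid P\in\mathbb T]-\frac1m\sum_{i=1}^mP_ia_j\Big).$$

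The *factorization norm* $\gamma_2(r)$ is the infimum of $\sup_{P\in\mathbb T}|u_P|\cdot\max_j|b_j|$ over all factorizations $r_j(P)=\langle u_P,b_j\rangle$ in a Hilbert space. For binary losses, the *dual VC dimension* is the largest number of hypotheses on which every pattern of losses occurs.

### 2.2 Curvature-Based Domain Generalization Theory

An encoder sends each $P$ to a distribution $D_P$ on a compact length space $(\mathbb Z,d)$, and sends $\mu$ to the reference measure $\nu$. Put $C=\sup_{P\in\mathbb T}\|dD_P/d\nu\|_{L^2(\nu)}^2$ and $\mathrm{Inv}=(C-1)^{-1/2}$.

**Theorem 1 (Wang et al., 2026, Theorem 4).** *Suppose that $(\mathbb Z,d,\nu)$ satisfies $\mathrm{CD}(K,\infty)$ with $K>0$. Under covariate shift and their assumption on the loss and the transport cost, the following holds with probability at least $1-3\delta$. The DG error is at most the sum of two Rademacher terms, a sample-level confidence term, and a constant multiple of*
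$$\mathrm{Conf}=\sqrt{\frac{\ln(2/\delta)}{m\,\mathrm{Inv}^2K}}.$$

**Remark 1.** The assumption on the loss enters through the inequality $|Dg-D'g|\le W_1(D,D')$ for each latent loss $g$ (their Theorem 5). This says that $g$ is 1-Lipschitz. Some such normalization is necessary, because shrinking the metric raises $K$ at will.

## 3 Main Result

We first define the representations available to a task. We then optimize $\mathrm{Conf}$ over them, and finally determine how curvature trades against invariance.

### 3.1 Definitions of Risk-Preserving Representations

**Definition 1 ($(C,K)$-representation).** Let $C>1$ and $K>0$. A *$(C,K)$-representation* of a task consists of a compact length space $(\mathbb Z,d)$, an encoder given by a Markov kernel from $\mathbb X$ to $\mathbb Z$, and latent losses $g=(g_1,\dots,g_k):\mathbb Z\to\mathbb R^k$, such that:

- **(R1)** $(\mathbb Z,d,\nu)$ satisfies $\mathrm{CD}(K,\infty)$;
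- **(R2)** $\|dD_P/d\nu\|^2_{L^2(\nu)}\le C$ for all $P\in\mathbb T$;
- **(R3)** each $g_j$ is 1-Lipschitz;
- **(R4)** $D_Pg-\nu g=r(P)$ for all $P\in\mathbb T$.

It is *Riemannian* if the space satisfies $\mathrm{RCD}(K,\infty)$.

Conditions (R1)–(R3) come from Theorem 1. Condition (R4) says that the encoded task has the same risks up to additive constants, and hence the same gap $F$. Without a condition of this kind, the encoder could ignore its input. Encoders may be deterministic, or randomized like the von Mises–Fisher encoder of Wang et al.

**Remark 2.** The Riemannian case includes weighted Riemannian manifolds, and in particular spheres. It also includes the setting of Wang et al., whose transport cost is a Hilbert space distance. See Appendix B.

### 3.2 The Optimal Value of the Confidence Term

**Theorem 2 (Exact Optimum).** *For every task with $r\not\equiv0$ on $\mathbb T$,*
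$$\inf\frac{C-1}{K}=\gamma_2(r)^2,$$
*where the infimum is over all $(C,K)$-representations. It is approached by Riemannian representations with linear latent losses and with $K\to0$.*

The proof is given in Appendix D.

The best value of $\mathrm{Conf}$ is thus $\gamma_2(r)\sqrt{\ln(2/\delta)/m}$. No manifold does better than a truncated Gaussian with linear losses, and a large $K$ is never needed to approach the optimum.

### 3.3 The Frontier Between Invariance and Curvature

Theorem 2 concerns one combination of $C$ and $K$. A sharper bound might use another, so we now determine the attainable pairs.

**Theorem 3 (Attainable Curvature).** *For every task with $k$ hypotheses and every $C>1$, there is a Riemannian $(C,K)$-representation with*
$$\frac1K\lesssim\frac{k}{\ln C}+\sqrt k.$$
*If the losses are binary, with dual VC dimension at most $v$ for some $v\ge1$, then $\sqrt k$ can be replaced by $\min\{v,\sqrt k\}$. In both cases $E[g(Z)\mid x]=a(x)$ for every input $x$, where $Z$ is the encoding of $x$.*

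The proof is given in Appendix E. It splits the loss vector into a part with at most $e^{2L}$ values and an $O(\sqrt{k/L})$-subgaussian part. The two parts contribute $L$ and $k/L$ to $1/K$.

**Theorem 4 (Curvature Ceiling).** *For all sufficiently large $k$ there is a task with $k$ binary losses and $\mathcal P(\mathbb T)=1$ such that:*

1. *every $(C,K)$-representation has $K\le96\ln C/k$;*
2. *for every $C$, Riemannian representations have $K\lesssim k^{-1/2}$, and arbitrary representations have $K\lesssim k^{-1/2}\ln^2k$.*

*Both statements remain true if (R4) is weakened to*
$$E_{P\sim\mathcal P}\,\frac1k\sum_{j=1}^k\big|D_Pg_j-\nu g_j-r_j(P)\big|\le\frac1{20}.\tag{1}$$
*Moreover, for all sufficiently large $v$ and all $k\ge v^2$, there is a task with $k$ binary losses and dual VC dimension at most $v$ whose Riemannian representations all have $K\lesssim1/v$.*

The proof is given in Appendix F.

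Let $K^*(k,C)$ be the infimum, over tasks with $k$ hypotheses, of the supremum of $K$ over their Riemannian $(C,K)$-representations. Theorems 3 and 4 determine it.

**Corollary 1 (Invariance–Curvature Frontier).** *For all sufficiently large $k$ and all $C>1$,*
$$K^*(k,C)\asymp\frac{\min\{\ln C,\sqrt k\}}{k}.$$

Hoeffding's inequality, a union bound and $C-1\ge\ln C$ give the consequence for generalization.

**Corollary 2 (Limit of Curvature-Based Confidence Terms).** *On the first task of Theorem 4, $F\le\sqrt{\ln(k/\delta)/(2m)}$ with probability at least $1-\delta$. Yet every representation has*
$$\mathrm{Conf}\ge\sqrt{\frac{k\ln(2/\delta)}{96\,m}}.$$

The curvature bound thus asks for order $k$ domains where order $\ln k$ suffice. Improving the dependence on invariance cannot repair this. If $C-1$ is replaced by $\ln C$, as the proof of Wang et al. permits, the same lower bound holds. If $C-1$ is replaced by $1$, the term is still $\gtrsim k^{1/4}/\sqrt m$ on every Riemannian representation.

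## 4 Examples

We illustrate the results with two calculations rather than experiments.

### 4.1 Impact of Dependence Among the Losses

Let the domains be the point masses at $\sigma\in\{\pm1\}^k$, drawn uniformly, and let $a_j=(1+\sigma_j)/2$. Then $r=\sigma/2$. Any factorization with $|b_j|\le1$ satisfies
$$k/2=E\Big\langle u_\sigma,\sum_j\sigma_jb_j\Big\rangle\le\sqrt k\,\max_\sigma|u_\sigma|,$$
and $u_\sigma=\sigma/2$ attains equality. By Theorem 2, $\sup\mathrm{Inv}^2K=4/k$.

The centered loss vector is $O(1)$-subgaussian, so Lemma 3 and inequality (5) below give $1/K\lesssim k/\ln C+1$. With independent losses, curvature of order one is therefore available once $\ln C\ge k$. The ceiling $k^{-1/2}$ comes from dependence among the losses.

### 4.2 Impact of the Hypothesis Class

For any finite set of linear classifiers on $\mathbb R^p$, the 0–1 losses have dual VC dimension $O(p)$. Theorem 3 with $C=e^k$ gives $K\gtrsim1/p$ for every meta-distribution and every $k$, although the original losses are discontinuous.

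The ordinary VC dimension gives no polynomial guarantee of this kind. The first task of Theorem 4 has VC dimension at most $\log_2k$, so its curvature is exponentially small in that dimension.

## 5 Conclusion

Once a representation must preserve the risks of a task, its curvature and invariance cannot be chosen freely. The best value of $\mathrm{Inv}\cdot\sqrt K$ is determined by a factorization norm. The worst-case Riemannian frontier is $K\asymp\min\{\ln C,\sqrt k\}/k$. These results measure how far the confidence term of Wang et al. can be improved by the choice of representation.

## A Related Work

### A.1 Embeddings and Decompositions

The closest precedent for Theorem 2 is Edmonds et al. (2020). They characterize locally private estimation of linear queries, up to logarithmic factors, by an approximate $\gamma_2$ norm. Our encoder in Appendix D is a factorization mechanism in their spirit. The term $k/\ln C$ likewise parallels the rates for mean estimation under information constraints (Duchi and Rogers, 2019). These works impose no geometry on the output of the channel, and the term $\sqrt k$ has no counterpart in them.

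Lovett and Viola (2012) use expansion of small sets to show that bounded-depth circuits cannot sample good codes, and this idea underlies our hard task. Salmona et al. (2022) bound the Lipschitz constant needed to push a Gaussian onto a multimodal law. In both works the output must approximate the target distribution. Here only conditional means are prescribed, so $g(Z)$ may be mostly noise and far from every codeword. We therefore need a list-decoding argument.

Eldan (2018) decomposes a measure, at small entropy cost, into pieces of small average covariance. Lemma 4 has the same trade-off, but it controls all tails of the remainder and the number of pieces. Its proof uses the quantization objective of Chou et al. (1989). Lemma 2 builds on the exponential race, also known as the Gumbel-max trick. Lemma 5 combines classical chaining with a minimax and sampling argument like that of Moran and Yehudayoff (2016).

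### A.2 Domain Generalization

Gouk et al. (2022) give Rademacher and minimax bounds for DG. Dwork et al. (2025) characterize the number of source domains by a shattering dimension. Zhao et al. (2020) study the trade-off between invariance and accuracy. None of these works constrains the curvature of the representation.

## B Wasserstein Geometry

The condition $\mathrm{CD}(K,\infty)$ means that relative entropy with respect to $\nu$ is $K$-convex along some $W_2$-geodesic between any two measures supported in $\operatorname{supp}\nu$. Let $K>0$, let $w$ be Lipschitz, and let $|\nabla w|$ be its local slope. Lott and Villani (2009, Section 6) prove
$$W_2(D,\nu)^2\le\frac2K\mathrm{KL}(D\|\nu),\qquad \mathrm{Var}_\nu(w)\le\frac1K\,\nu|\nabla w|^2,\qquad \mathrm{Ent}_\nu(w^2)\le\frac2K\,\nu|\nabla w|^2.\tag{2}$$
Jensen's inequality gives $\mathrm{Ent}_\nu(w^2)\ge\nu(w^2)\ln(1/\nu\{w\ne0\})$. Hence
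$$\nu(w^2)\le\frac{2}{K\ln(1/p)}\,\nu|\nabla w|^2\qquad\text{whenever }\nu\{w\neq0\}\le p<1.\tag{3}$$

An $\mathrm{RCD}(K,\infty)$ space is a $\mathrm{CD}(K,\infty)$ space with quadratic Cheeger energy. We use the following facts about these spaces (Ambrosio et al., 2014a,b).

- The minimal weak upper gradient $|Dw|$ is at most the slope, is subadditive, and satisfies $|D(w_+)|=\mathbf 1_{\{w>0\}}|Dw|$ almost everywhere.
- By relaxation, (3) holds with $|Dw|$ in place of $|\nabla w|$.
- For Lipschitz $g_1,\dots,g_q$, there is a field $\Gamma$ of positive semidefinite matrices with $|D\langle s,g\rangle|^2=s^\top\Gamma s$ almost everywhere, for each $s\in\mathbb R^q$.

On a manifold, $\Gamma$ is the Gram matrix of the gradients. A compact length space whose metric is a Hilbert space distance is a convex subset of that Hilbert space. It is therefore CAT(0), and its Cheeger energy is quadratic (Di Marino et al., 2021).

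Let $\omega_T$ be the standard Gaussian conditioned on $[-T,T]$. A *model law* is a finite product of such measures on a Euclidean box. Model laws satisfy $\mathrm{RCD}(1,\infty)$. Multiplying the metric by $L$ turns $L$-Lipschitz functions into 1-Lipschitz functions and gives curvature $K=L^{-2}$.

## C Brief Introduction to van Handel (2025)

A centered random vector $B$ is *$\sigma$-subgaussian* if $\Pr(|\langle\theta,B\rangle|>t)\le2e^{-t^2/(2\sigma^2)}$ for all unit vectors $\theta$ and all $t\geq 0$. The next result builds on work of Fernique, Talagrand and J. Liu.

**Theorem 5 (van Handel, 2025, Corollary 1.2).** *There is a universal constant $c$ such that every $\sigma$-subgaussian vector $B$ in $\mathbb R^k$ can be coupled with a standard Gaussian vector $G$ in $\mathbb R^k$ so that $B=c\sigma E[G\mid B]$.*

## D Proof of Theorem 2

Take any $(C,K)$-representation and let $\rho_P=dD_P/d\nu$. By (R4),
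$$r_j(P)=\langle\rho_P-1,\;g_j-\nu g_j\rangle_{L^2(\nu)}.$$
The first factor has squared norm at most $C-1$. By (2), the second has squared norm at most $1/K$. Hence $\gamma_2(r)^2\le(C-1)/K$.

Conversely, fix $\gamma>\gamma_2(r)$ and write $r_j(P)=\langle u_P,b_j\rangle$ with $|b_j|\le1$ and $|u_P|\le\gamma$. After projecting, we may assume that all these vectors lie in $\mathbb R^p$ and that the $b_j$ span it. The map $u\mapsto(\langle u,b_j\rangle)_j$ then has a linear left inverse $V$. The bounded function $\psi(x)=V(a(x)-\mu a)$ satisfies $\mu\psi=0$ and $P\psi=u_P$.

Let $\nu=\omega_T^{\otimes p}$, and let $\tau$ be the variance of $\omega_T$. For small $\varepsilon>0$, encode $x$ by the probability measure
$$(1+\varepsilon\langle\psi(x),z\rangle)\,\nu(dz).$$
The pooled latent law is $\nu$, and
$$\|\rho_P\|^2_{L^2(\nu)}=1+\varepsilon^2\tau|u_P|^2,\qquad\int z\,dD_P=\varepsilon\tau u_P.$$
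So $g_j(z)=\langle b_j,z\rangle/(\varepsilon\tau)$ satisfies (R4). Multiplying the metric by $1/(\varepsilon\tau)$ gives a Riemannian representation with $K=\varepsilon^2\tau^2$ and $C=1+\varepsilon^2\tau\gamma^2$. Thus $(C-1)/K=\gamma^2/\tau$ for every small $\varepsilon$. Finally, $\tau\to1$ as $T\to\infty$. ∎

## E Proof of Theorem 3

Let $B$ be a random vector in $\mathbb R^k$ with finitely many values. Define $\Lambda(B)$ as the infimum of all $L>0$ for which $B$ can be coupled with some $Z$, having a model law, so that
$$E[g(Z)\mid B]=B$$
for a map $g$ with $L$-Lipschitz coordinates.

The quantity $\Lambda(B)$ depends only on the law of $B$. It is translation invariant and absolutely homogeneous. By the tower property, it suffices to verify the identity after conditioning on any variable that determines $B$.

### E.1 Sums, Labels and Subgaussian Vectors

**Lemma 1.** $\Lambda(B_1+B_2)^{2/3}\le\Lambda(B_1)^{2/3}+\Lambda(B_2)^{2/3}$.

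*Proof.* Center both vectors. For $i=1,2$, take an admissible constant $L_i$, with model law $\nu_i$ and map $g^i$. Then $\nu_ig^i=0$.

Independently of $(B_1,B_2)$, choose an index $i$ with probability $\pi_i\propto L_i^{2/3}$. Draw $Z_i$ from its conditional law given $B_i$, and draw the other block independently from its model law. For either index, $(Z_1,Z_2)$ has law $\nu_1\otimes\nu_2$.

The map $g(z_1,z_2)=g^1(z_1)/\pi_1+g^2(z_2)/\pi_2$ has conditional mean $B_1+B_2$ given $(B_1,B_2)$. Its coordinates have Lipschitz constant at most
$$(L_1^2/\pi_1^2+L_2^2/\pi_2^2)^{1/2}=(L_1^{2/3}+L_2^{2/3})^{3/2}.\qquad∎$$

**Lemma 2.** *Let $B\in[-1,1]^k$ take at most $e^L$ values. Suppose that $\Pr(B_j\ne0)\le\varepsilon$ for every $j$, where $1\le\ln(e/\varepsilon)\le L$. Then*
$$\Lambda(B)\lesssim\frac{\sqrt L}{\ln(e/\varepsilon)}.\tag{4}$$

*Proof.* **Step 1.** We first prove (4), for any $L\ge1$ and $\varepsilon\in(0,1]$, with the bound on the number of values replaced by the assumption that every nonzero value of $B$ has probability at least $e^{-L}$.

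Number the values $1,\dots,M$, with probabilities $p_1,\dots,p_M$. Let $Z\sim\omega_T^{\otimes M}$, and let $\Phi_T$ be the distribution function of $\omega_T$. The variables
$$t_i=-\frac{\ln\Phi_T(Z_i)}{p_i}$$
are independent exponentials with rates $p_i$. Thus $J=\arg\min_it_i$ has law $(p_i)$, and we couple by letting $B$ be the value numbered $J$.

Let $S$ be a set of indices of nonzero values, with total probability $p\in(0,1)$. Define
$$\psi(t)=\ln\min\{\max\{t,1\},e/p\},\qquad G_S=\min_{i\in S}\psi(t_i).$$
Let $\eta,\eta'$ be independent standard exponentials. By memorylessness, given $J=l$, the variable $\min_{i\in S}t_i$ has the law of $\eta$ if $l\in S$, and that of $\eta+\eta'/p$ otherwise. Therefore
$$E[G_S\mid J]=\alpha-\beta\mathbf 1_{\{J\in S\}}$$
for constants $\alpha$ and $\beta$. Since $\psi$ is nondecreasing,
$$\beta=E[\psi(\eta+\eta'/p)-\psi(\eta)]\ge\Pr(\eta\le1,\ \eta'\ge e)\ln(e/p)\ge\tfrac1{25}\ln(e/p).$$

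We next bound the Lipschitz constant of $G_S$. For $i\in S$, the function $\psi(t_i)$ of the coordinate $z=z_i$ varies only where
$$-\ln\Phi_T(z)\in[p_i,\,ep_i/p]\subseteq[e^{-L},e].$$
There $\min\{\Phi_T,1-\Phi_T\}\ge e^{-3L}$, so the Gaussian tail bound gives $|z|\le\sqrt{6L}$. The derivative has absolute value
$$\frac{\Phi_T'}{\Phi_T\ln(1/\Phi_T)}\le\frac{\Phi_T'}{\Phi_T(1-\Phi_T)}.$$
As $T\to\infty$, the right side converges uniformly on $|z|\le\sqrt{6L}$ to its Gaussian counterpart. By the Mills ratio bound, the latter is at most $2(1+|z|)<7\sqrt L$. Hence $G_S$ is $7\sqrt L$-Lipschitz for $T$ large enough in terms of $L$.

It follows that $(\alpha-G_S)/\beta$ has conditional mean $\mathbf 1_{\{J\in S\}}$ and Lipschitz constant at most $175\sqrt L/\ln(e/p)$. Events of probability $0$ or $1$ are represented by constants. Finally,
$$B_j=\int_0^1\big(\mathbf 1_{\{B_j>t\}}-\mathbf 1_{\{B_j<-t\}}\big)\,dt,$$
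and each of these events has probability at most $\varepsilon$. Integrating the corresponding functions proves (4).

**Step 2.** In general, write $B=\sum_{s\ge0}B^{(s)}$, a finite sum. Here $B^{(0)}$ keeps the values of probability at least $e^{-2L}$ and is zero otherwise. For $s\ge1$, $B^{(s)}$ keeps the values with probability in $[e^{-2^{s+1}L},e^{-2^sL})$.

Step 1 bounds $\Lambda(B^{(0)})$ as required. For $s\ge1$ we have $\Pr(B^{(s)}\ne0)\le e^{-(2^s-1)L}$, so Step 1 gives $\Lambda(B^{(s)})\lesssim(2^sL)^{-1/2}$. By Lemma 1, these terms together contribute $O(L^{-1/2})$, and $L^{-1/2}\le\sqrt L/\ln(e/\varepsilon)$. ∎

**Lemma 3.** *If $B$ has finitely many values and is $\sigma$-subgaussian, then $\Lambda(B)\lesssim\sigma$.*

*Proof.* Take $c$ and $G$ from Theorem 5. Let $Z_T\sim\omega_T^{\otimes k}$ be the coordinatewise increasing transform of $G$. Then $Z_T\to G$ in $L^1$ as $T\to\infty$.

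The vector $B_T=c\sigma E[Z_T\mid B]$ satisfies $\Lambda(B_T)\le c\sigma$. The difference $B-B_T$ is a function of $B$ that tends to zero uniformly. Lemma 2 with $\varepsilon=1$ and homogeneity give $\Lambda(B-B_T)\to0$. Apply Lemma 1. ∎

### E.2 Decomposing the Loss Vector

**Lemma 4.** *Let $A\in[0,1]^k$ have finitely many values, and let $L\ge1$. Then $A=B+\xi$, where $B$ is a function of $A$ with at most $e^{2L}$ values in $[0,1]^k$, and $\xi$ is $\sqrt{2k/L}$-subgaussian. Consequently $\Lambda(A)\lesssim k^{1/4}$.*

*Proof.* Among the partitions of the support of $A$, choose one that minimizes
$$E\big|A-E[A\mid J]\big|^2+\frac kL\,H(J),$$
where $J$ is the cell containing $A$ and $H$ is Shannon entropy. Put $B=E[A\mid J]$ and $\xi=A-B$.

Comparison with the trivial partition gives $H(J)\le L/4$. So the heaviest cell has probability $p_*\ge e^{-L/4}$. Merge another cell, of probability $p$, into it. The first term rises by at most $pk$, and the entropy falls by at least $p\ln(p_*/p)$. Minimality forces $\ln(p_*/p)\le L$. Every cell therefore has probability at least $e^{-2L}$.

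Now fix a unit vector $\theta$ and $t>0$, and suppose that $S=\{\langle\theta,\xi\rangle>t\}$ has probability $\pi>0$. Refine the partition by $S$. The entropy rises by at most $H(\mathbf 1_S)\le\pi\ln(e/\pi)$. The first term falls by
$$E\big|E[\xi\mid J,\mathbf 1_S]\big|^2\ge E\big|E[\xi\mid\mathbf 1_S]\big|^2\ge\pi t^2.$$
Minimality gives $\pi\le e^{1-Lt^2/k}$. Using $\min\{1,y\}\le y^{1/3}$, we obtain
$$\Pr(|\langle\theta,\xi\rangle|>t)\le2e^{-Lt^2/(3k)},$$
which proves the decomposition.

Lemmas 1–3 now give $\Lambda(A)\lesssim\sqrt L+\sqrt{k/L}$. Take $L=\sqrt k$. ∎

**Lemma 5.** *Let $v\ge1$. If the support of $A\in\{0,1\}^k$, viewed as a class of functions on $\{1,\dots,k\}$, has VC dimension at most $v$, then $\Lambda(A)\lesssim\sqrt v$.*

*Proof.* We use two classical facts. Under any probability measure, a class of VC dimension at most $v$ contains an $\varepsilon$-net in $L^1$ of size at most $M=e(v+1)(2e/\varepsilon)^v$ (Haussler, 1995). Its dual class has VC dimension less than $2^{v+1}$ (Assouad, 1983).

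**Step 1.** Fix $\varepsilon\in(0,1)$. We approximate $A$ in every coordinate by a vector with few values.

For any probability weights $(w_j)$ on the coordinates, rounding to a net gives a map $\pi$ from the support to itself, with at most $M$ values, such that
$$\sum_jw_j\Pr(\pi(A)_j\ne A_j)\le\varepsilon.$$
By the minimax theorem, some distribution over such maps has expected error at most $\varepsilon$ in every coordinate.

Viewed as functions of $A$, the coordinates have an $\varepsilon$-net $\mathcal N$ with $\ln|\mathcal N|\lesssim2^v\ln(e/\varepsilon)$. By Hoeffding's inequality, there are $R=\lceil\varepsilon^{-2}\ln(2|\mathcal N|)\rceil$ maps whose average error is at most $2\varepsilon$ on each coordinate in $\mathcal N$.

Apply one of these maps, chosen uniformly, and predict every other coordinate by the prediction for its nearest member of $\mathcal N$. The resulting vector has error probability at most $3\varepsilon$ in every coordinate. It takes at most $RM$ values, and $\ln(RM)\lesssim v\ln(e/\varepsilon)$.

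**Step 2.** Let $\varepsilon_t=e^{1-2^t}$ for $t\ge0$. Step 1 gives binary vectors $A_t$, coupled with $A$, that have at most $e^{cv2^t}$ values and error probability at most $\varepsilon_t/2$ in each coordinate. Here $c\ge1$ is universal. Once $2^t\ge k$, take $A_t=A$.

The increment $A_{t+1}-A_t$ has at most $e^{3cv2^t}$ values, and each of its coordinates is nonzero with probability at most $\varepsilon_t$. Lemma 2 gives
$$\Lambda(A_0)\lesssim\sqrt v,\qquad\Lambda(A_{t+1}-A_t)\lesssim\sqrt v\,2^{-t/2}.$$
Summing with Lemma 1 completes the proof. ∎

### E.3 The Encoder

Let $\lambda=\min\{1/2,\sqrt{\ln C/(6k)}\}$. Given an input $x$, draw independent bits $A_j$ with means $a_j(x)$. Then apply randomized response: draw independent signs $Y_j$ with means $\lambda(2A_j-1)$. Put $B_j=(1+Y_j/\lambda)/2$, so that $E[B\mid A]=A$ and $E[B\mid x]=a(x)$.

Let $Q_x$ be the law of $B$ given $x$, and write $\alpha_j(x)=\lambda(2a_j(x)-1)$. For any two inputs,
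$$\sum_b\frac{Q_x(b)^2}{Q_{x'}(b)}=\prod_{j=1}^k\Big(1+\frac{(\alpha_j(x)-\alpha_j(x'))^2}{1-\alpha_j(x')^2}\Big)\le e^{6\lambda^2k}\le C.$$

Now let $x\sim\mu$. By Hoeffding's inequality applied conditionally on $A$, the vector $B-A$ is $1/(2\lambda)$-subgaussian. Lemmas 1 and 3 provide a coupling of $B$ with some $Z$, having a model law, and a map $g$ with $L$-Lipschitz coordinates, such that
$$E[g(Z)\mid B]=B,\qquad L\lesssim\Lambda(A)+1/\lambda.$$

The encoder draws $B\sim Q_x$ and then draws $Z$ from its conditional law given $B$. This is well defined because all $2^k$ values of $B$ have positive probability.

The pooled latent law is the model law. We have $E[g(Z)\mid x]=a(x)$ for every $x$, which gives (R4). Joint convexity of the $\chi^2$-divergence and the data processing inequality give (R2). Multiplying the metric by $L$ gives (R1) and (R3), with
$$\frac1K=L^2\lesssim\Lambda(A)^2+1+\frac{k}{\ln C}.\tag{5}$$
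Lemma 4 proves the first assertion. For binary losses $A=a(x)$, and Lemma 5 proves the second. ∎

## F Proof of Theorem 4

Throughout, $v$ is a sufficiently large integer, $N=2^v$, and $q$ is an integer with $v^2\le q\le4v^2$.

### F.1 A Code with Short Lists

**Lemma 6.** *There are $s_1,\dots,s_N\in\{\pm1\}^q$ such that, for all $S\subseteq\{1,\dots,N\}$ and $y\in\mathbb R^q$,*
$$\sum_{i\in S}\langle s_i,y\rangle^2\le18\,(q+|S|\ln N)\,|y|^2.\tag{6}$$

*Proof.* This is the standard net argument. Choose all signs independently and uniformly, and fix $S$ of size $l\ge1$. The operator norm of the matrix with rows $(s_i)_{i\in S}$ is at most twice the maximum of its bilinear form over two $1/4$-nets, of sizes at most $9^l$ and $9^q$. Each value of the form exceeds $t$ with probability at most $e^{-t^2/2}$.

Take $t^2/2=q\ln9+l\ln(27N)$. The total failure probability over all $S$ is at most $\sum_{l\ge1}3^{-l}<1$. Outside the failure event, the squared norm is at most $4t^2\le18(q+l\ln N)$, since $N\ge27$. ∎

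Let $\bar s$ be the average of the $s_i$. Applying (6) to all indices with $y=\bar s$, and using Jensen's inequality, gives
$$|\bar s|^2\le18(q/N+\ln N)\le q/5.\tag{7}$$

**Lemma 7.** *Let $(\mathbb Z,d,\nu)$ satisfy $\mathrm{CD}(K,\infty)$ with $K>0$, and let $g_1,\dots,g_q$ be 1-Lipschitz with $\nu g=0$. Couple $Z\sim\nu$ arbitrarily with a uniform index $J\in\{1,\dots,N\}$. Then*
$$\frac1qE\langle s_J,g(Z)\rangle\lesssim\frac{\ln q}{\sqrt{Kv}}.$$
*On an $\mathrm{RCD}(K,\infty)$ space, the factor $\ln q$ can be omitted.*

*Proof.* Define
$$u_i=\frac{\langle s_i,g\rangle}{q},\qquad\varrho=\frac{|g|}{\sqrt q},\qquad\kappa=6\sqrt{\frac{\ln N}{q}}\le1,\qquad w_i=(u_i-\kappa\varrho)_+.$$
The functions $u_i$ and $\varrho$ are 1-Lipschitz, and $0\le w_i\le\varrho$. By (2), $\nu(\varrho^2)\le1/K$.

**Step 1: few indices are active at each point.** Let $S(z)=\{i:w_i(z)>0\}$. If this set is nonempty, then $\varrho(z)>0$, and (6) with $y=g(z)$ gives
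$$|S(z)|\,\kappa^2\le18\Big(1+\frac{|S(z)|\ln N}{q}\Big).$$
Therefore, at every point,
$$|S(z)|\le q/\ln N.\tag{8}$$
In particular, $\sum_i\nu\{w_i>0\}\le q$.

Call $i$ *good* if $\nu\{w_i>0\}\le N^{-1/2}$. At most $q\sqrt N$ indices are not good. Let $W=\max_{i\text{ good}}w_i$. Since $u_i\le\kappa\varrho+w_i$, the Cauchy–Schwarz inequality gives
$$Eu_J(Z)\le\frac{\kappa+\sqrt q\,N^{-1/4}}{\sqrt K}+\nu W\lesssim\frac1{\sqrt{Kv}}+\nu W.\tag{9}$$

**Step 2: the Riemannian case.** The matrix $\Gamma$ of Appendix B has trace at most $q$. By (6) and (8), the matrix $\sum_{i\in S(z)}s_is_i^\top$ has operator norm at most $36q$. Hence, almost everywhere,
$$\sum_{i\in S(z)}|Du_i|^2=\frac1{q^2}\operatorname{tr}\Big(\Gamma\sum_{i\in S(z)}s_is_i^\top\Big)\le36.$$
We also have $|Dw_i|\le(|Du_i|+\kappa)\mathbf 1_{\{w_i>0\}}$ and $\kappa^2|S(z)|\le36$. Together these give $\sum_i|Dw_i|^2\le144$. Applying (3) to each good index,
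$$(\nu W)^2\le\sum_{i\text{ good}}\nu(w_i^2)\le\frac{4\cdot144}{K\ln N}.$$
With (9), this proves the Riemannian bound.

**Step 3: the general case.** Let $i$ be good and $t'>t\ge0$. The slope of $(w_i-t')_+$ is at most $2$ and vanishes on $\{w_i<t'\}$. Apply (3) and let $t'\downarrow t$ to obtain
$$\nu\big((w_i-t)_+^2\big)\le\frac{16}{K\ln N}\,\nu\{w_i>t\}.$$
Put $\tau=4\sqrt{e/(K\ln N)}$. Markov's inequality gives $\nu\{w_i>t+\tau\}\le e^{-1}\nu\{w_i>t\}$. Iterating and summing over the good indices yields $\nu\{W>l\tau\}\le qe^{-l}$ for all integers $l\ge0$. Thus $\nu W\le\tau(\ln q+3)$, and (9) completes the proof. ∎

### F.2 The Hard Task

Let $q=\lfloor k/2\rfloor$ and $v=\lfloor\sqrt q\rfloor$. Take $\mathbb X=\{\pm1\}^q\times\{1,\dots,N\}$. The domains are the point masses, all of them are targets, and $\mathcal P$ is uniform. The loss vector is
$$a(\sigma,i)=\Big(\frac{\mathbf 1+\sigma}{2},\ \frac{\mathbf 1+s_i}{2}\Big),$$
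with one zero coordinate appended if $k$ is odd. These are the 0–1 losses of the classifiers $h_j=a_j$ for the labeling function $f\equiv0$.

Consider a representation that satisfies (R1)–(R3) and (1). Subtract constants so that $\nu g=0$, and let $g'$ and $g''$ be the two blocks of $g$. Let $X=(\sigma,J)$ be uniform, and let $Z$ be its encoding. Since $k\le3q$, inequalities (1) and (7) give
$$\frac1qE\langle\sigma,g'(Z)\rangle\ge\frac12-\frac3{20}\ge\frac14,\qquad\frac1qE\langle s_J,g''(Z)\rangle\ge\frac12\Big(1-\frac{|\bar s|^2}{q}\Big)-\frac3{20}\ge\frac14.\tag{10}$$

**Statement 1.** Apply the transport inequality in (2) to the two conditional laws of $Z$ given $\sigma_j$. This gives
$$\big(E[\sigma_jg'_j(Z)]\big)^2\le\frac2K\,I(\sigma_j;Z),$$
where $I$ denotes mutual information. Because the $\sigma_j$ are independent,
$$\sum_jI(\sigma_j;Z)\le I(X;Z)=E_{P}\,\mathrm{KL}(D_P\|\nu)\le\ln C.$$
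The last step uses Jensen's inequality and (R2). By (10) and the Cauchy–Schwarz inequality, $q/16\le2\ln C/K$. Hence $K\le96\ln C/k$.

**Statement 2.** Combine the second inequality in (10) with Lemma 7. This gives $K\lesssim1/v$ in the Riemannian case and $K\lesssim\ln^2q/v$ in general. Here $v\asymp\sqrt k$, and (R2) was not used.

**The VC statement.** Given $v$, take $q=v^2$ and keep only the code block, repeating a hypothesis until there are $k$ of them. There are at most $2^v$ loss vectors, so the dual VC dimension is at most $v$. Condition (R4) and (7) give the second bound of $1/4$ in (10), and Lemma 7 gives $K\lesssim1/v$. ∎

## G Limitations

The encoders of Theorems 2 and 3 are existence results. They are randomized, depend on $\mu$, and may have very large dimension. Their latent losses are bounded but need not lie in $[0,1]$. The impossibility results allow all of these freedoms, so they also apply to more restricted encoders.

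For non-Riemannian $\mathrm{CD}(K,\infty)$ spaces, a factor $\ln^2k$ remains between our two bounds on the ceiling. Finally, our results concern the curvature-dependent confidence term for a fixed hypothesis class. They do not rule out benefits from a regularizer that shrinks the class itself.
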